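# A Short Proof of the Generalized Wake-Up Lower Bound for Read, Write and CAS

Claude

*Autonomous unpublished manuscript*

*ఉత్తిష్ఠత జాగ్రత* ("Arise, awake") [9]

### Abstract

In the generalized wake-up problem $J(s_1,\dots,s_n)$, each of $n$ processes reports a lower bound on the number of processes that have woken, and the $k$-th smallest report must be at least $s_k$. S. Jayanti proved that every wait-free solution from read, write and compare-and-swap (CAS) has an execution with total work $\Omega(n+\sum_i\log s_i)$. We give a short, self-contained proof. Each step is assigned at most two parents. A suitable schedule makes the resulting graph shallow, so each early step has few ancestors, and those ancestors form an execution on their own. The proof also covers randomized algorithms that are correct with probability 1, against an adaptive scheduler.

## 1 Introduction

Many lower bounds for concurrent objects rest on one fact: it takes time to learn that other processes have started. The **wake-up** problem [3] isolates this task. P. Jayanti [6] proved that, in his version of it, some process needs $\Omega(\log n)$ steps. To bound total work, S. Jayanti [7] studied the **generalized wake-up** problem (see also [8]) and proved the bound $\Omega(n+\sum_i\log s_i)$ for read, write and CAS.

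The proof in [7] is a brief deduction from the indistinguishability lemma of [6], where the difficulty lies. That lemma attaches an evolving set of processes to every process and every variable. One must give update rules for these sets, bound their growth, and show that a second run confined to such a set agrees with the first. The other close predecessor is the argument of Attiya and Hendler [1] for counters, stacks and queues, adapted in [4, 5]. It defines visible events, awareness sets for processes and familiarity sets for variables, and again needs a growth lemma and an erasure argument.

In this note we keep track of **steps** instead of processes. A step has at most two parents: the previous step of its process, and the step whose value it finds. This one definition replaces the evolving sets, their update rules and the notion of visibility. The growth lemma becomes a count of the nodes of a binary tree. The second run is just the list of ancestors of a step, which automatically stops every process before it could notice that others are missing.

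The ingredients have precedents. The round-by-round adversary comes from [6], and our order within a round is a variant of those in [1, 4]. Causal pasts go back to Lamport [10], and replaying part of a trace while preserving what it reads is familiar in program analysis [11]. Bounding information by fan-in and depth is classical in parallel computation [2]. Our contribution is the short proof that results from combining them. The arguments of [1, 6] also handle primitives, such as multi-word CAS, swap and move, that the theorem of [7] does not need and that we do not treat.

## 2 Machine Model and Preliminaries

There are $n$ asynchronous processes and any number of shared variables, of any size and with fixed initial values. A **step** is one of the following operations, followed by local computation in which the process may return.

- $\mathrm{read}(x)$ responds with the value of $x$.
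- $\mathrm{write}(x,b)$ sets $x$ to $b$ and gives no response.
- $\mathrm{CAS}(x,a,b)$ responds with the value of $x$. If that value is the **expected value** $a$, the operation **succeeds** and sets $x$ to $b$.

This covers a CAS that reports only success or failure. We assume $a\ne b$, since $\mathrm{CAS}(x,a,a)$ is a read. A **store** is a write or a successful CAS.

Algorithms are deterministic unless we say otherwise, so the responses a process has received determine what it does next. An **execution** starts from the initial configuration, and the scheduler may choose any process that has not returned to take the next step. A process is **awake** once it has taken a step. The **total work** of an execution is its number of steps. An algorithm is **wait-free** if no process can take infinitely many steps without returning.

**Theorem 2.1** (Indistinguishability). *Every algorithm using read, write and CAS has an execution $E$ with the following properties.*

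1. *Every process keeps taking steps unless it has returned.*
2. *If process $p$ takes a $t$-th step in $E$, then there is an execution with fewer than $4^t$ steps in all, in which $p$ takes $t$ steps and receives the same responses as in its first $t$ steps of $E$.*

*Proof.* **The schedule.** Build $E$ in rounds. In each round, every process that has not returned takes one step, in this order, with ties broken by process number:

- first, the CASes whose expected value differs from the value of their variable at the start of the round;
- second, the other CASes;
- third, the reads and writes.

Property 1 holds, and the $t$-th step of a process lies in round $t$. All CASes of the first group fail. Those of the second group on a given variable all expect the same value, so the first of them replaces that value and the rest fail. Hence

$$\text{a successful CAS is the first store to its variable in its round.}\tag{$*$}$$

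**Parents.** The **parents** of a step of $E$ are the following two steps, when they exist:

- the previous step of the same process;
- for a read or a CAS, the last earlier store to the same variable.

Let $A$ consist of the $t$-th step of $p$ and all its ancestors. The steps of $p$ in $A$ are exactly its first $t$ steps.

**$A$ is small.** A parent of the first kind lies in an earlier round. A parent of the second kind is a store, and the parents of a store all lie in earlier rounds: for a write this holds by definition, and for a CAS by $(*)$. So a chain of parents contains at most two steps from each round. A chain starting in round $t$ therefore has at most $2t$ steps. Since each step has at most two parents,
$$|A|\le 1+2+\dots+2^{2t-1}<4^t .$$

**$A$ is an execution.** Start from the initial configuration and schedule only the steps of $A$, in their original order. We show by induction that each step $e\in A$ performs the same operation and receives the same response as in $E$.

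All earlier steps of $e$'s process belong to $A$ and have been reproduced, so $e$ performs the same operation. If it is a write, we are done. Otherwise let $x$ be its variable. By induction, the stores made so far in the replay are exactly the stores of $E$ that precede $e$ and belong to $A$, with the same values. The last store to $x$ before $e$ in $E$ is a parent of $e$, so it is among them, and it is still the last store to $x$. If $E$ has no such store, neither does the replay. In both cases $e$ finds the same value in $x$. This proves property 2. ∎

## 3 The Generalized Wake-Up Problem

**Definition 3.1** (Generalized wake-up [7]). Let $0\le s_1\le\dots\le s_n\le n$. An algorithm solves $J(s_1,\dots,s_n)$ if it meets three conditions.

1. **Termination:** each process that keeps taking steps returns an integer between $1$ and $n$.
2. **Truthfulness:** a process returns $k$ only when at least $k$ processes are awake.
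3. **Non-triviality:** for each $k$, fewer than $k$ processes return values below $s_k$.

The **easy problem** is $J(1,\dots,1,n)$ and the **hard problem** is $J(1,2,\dots,n)$.

The next result is Theorem 3.2 of [7], with explicit constants. We write $\log(1+s_i)$ so that $s_i=0$ is allowed.

**Theorem 3.2** (Generalized wake-up theorem). *Every wait-free algorithm that solves $J(s_1,\dots,s_n)$ using read, write and CAS has an execution with total work at least*
$$\sum_{i=1}^n\max\{1,\log_4(1+s_i)\}\;\ge\;\frac12\Big(n+\sum_{i=1}^n\log_4(1+s_i)\Big).$$

*Proof.* Take the execution $E$ of Theorem 2.1. By termination, every process returns in $E$. Number the processes so that their outputs satisfy $r_1\le\dots\le r_n$. Then $r_i\ge s_i$, since otherwise $i$ processes return values below $s_i$.

Suppose process $i$ takes $t_i\ge1$ steps in $E$. By Theorem 2.1, it also returns $r_i$ in an execution with fewer than $4^{t_i}$ steps, and hence with fewer than $4^{t_i}$ processes awake. Truthfulness gives $1+s_i\le 1+r_i\le 4^{t_i}$. Summing the resulting bounds on $t_i$ proves the theorem. ∎

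**Corollary 3.3.** *With read, write and CAS, wait-free solutions need worst-case total work $\Omega(n\log n)$ for the hard problem and $\Omega(n)$ for the easy problem.*

Algorithms matching both bounds are given in [7, Section 5].

Now let processes toss private coins. An **adaptive scheduler** sees the memory and the pending operations, but not future tosses.

**Corollary 3.4** (Randomized algorithms). *Suppose a randomized algorithm using read, write and CAS satisfies Definition 3.1 with probability 1 under every adaptive scheduler. Then under some adaptive scheduler, the bound of Theorem 3.2 holds with probability 1.*

*Proof.* The rule that builds $E$ is an adaptive scheduler. Fixing each process's sequence of tosses makes the algorithm deterministic. The proof of Theorem 3.2 uses termination and non-triviality only in $E$, and truthfulness only under finite schedules. There are countably many finite schedules, so almost every choice of tosses meets all these requirements at once. ∎

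**Remark.** The order within a round matters. Suppose $x=0$ and process $i$ is about to perform $\mathrm{CAS}(x,i-1,i)$. In the order $1,\dots,n$, all these operations succeed, and the last process learns in one step that everyone is awake. In our order only process 1 succeeds.

## 4 Lower Bounds

The data-structure bounds of [7, Section 4] are reductions from Theorem 3.2, so they no longer depend on the lemma of [6]. We recall one of them as an illustration.

**Theorem 4.1** ([7, Theorem 4.2]). *For every $m\ge n$, a wait-free linearizable $n$-process fetch-and-increment object built from read, write and CAS has an execution with $m$ calls and total work $\Omega(m\log n)$.*

*Proof.* Regard a call as beginning at its first step. Take as initial configuration any reachable one in which $c$ calls have finished and none is pending. Each process makes one call, and returns $k$ if the response shows that its call is number $c+k$. By linearizability, the outputs are $1,\dots,n$ in some order, and $k$ is returned only after $k$ of these calls have begun. This solves the hard problem, so some schedule makes the $n$ calls cost $\Omega(n\log n)$. Repeat this $\lfloor m/n\rfloor\ge m/(2n)$ times, and then run the remaining calls. ∎

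## 5 Conclusion

The generalized wake-up bound for read, write and CAS is a fan-in bound. Under one explicit schedule, the first $t$ steps of a process depend on a graph with fan-in two and at most $2t$ levels, and that graph is itself an execution. The same approach should suit other primitives for which a round can be ordered so that chains of dependence within it have bounded length.
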